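# WHEN LOSS GAPS ARE NEARLY ENOUGH: SYMMETRY AND SHARP RATES IN CONSTANT-STEP RANK-BASED REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting samples by their losses can make gradient descent oscillate. Geometry-Aware Reweighting (GAR) was recently proposed to counter this using gradient inner products. We ask what it costs to do without them. Our setting is that of the GAR analysis: smooth convex finite sums, a constant step size, averaged iterates, and losses measured relative to their values at the optimum. For every rule whose weights are a nondecreasing function of loss rank, we determine the worst-case full-batch error up to absolute constants. The answer depends on whether the rule is **balanced**, meaning that it adds to each high rank exactly the weight it removes from the opposite low rank. The tuned rate is $T^{-1}$ for uniform weights, $T^{-2/3}$ for all other balanced rules, and $T^{-1/2}$ for all unbalanced rules. For a fixed bounded rank profile, growing minibatches drive the coefficient of $T^{-1/2}$ to zero if and only if the profile is balanced. We also give a loss-only rule that, at every temperature, satisfies a bound of GAR's form up to constants and lower-order terms.

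## 1 INTRODUCTION

Many training methods give more weight to examples with larger losses. They include Selective Backprop (Jiang et al., 2019), Ordered SGD (Kawaguchi & Lu, 2020), exponential tilting (Li et al., 2023), and LinUpper (Sow et al., 2025). Anonymous (2026) identifies two hazards of such loss-only rules. Their convergence bound contains a gradient-deviation term that need not shrink with the batch size $b$, and their iterates can settle into a two-cycle. That work proposes GAR, which also uses the gradient Gram matrix and recovers the $\sigma^2/b$ noise term of uniform SGD.

These findings leave a quantitative question open: *how much accuracy does a loss-only rule actually lose?* The deviation term occurs only in an upper bound. The two-cycle is centered at the optimum, so averaging the iterates removes it.

We show that, for rank-based rules, a symmetry decides the answer. An oscillation reverses the ranking of the samples at each step. Under a balanced rule, the weights used in two such steps average to uniform. Under an unbalanced rule they do not, and the oscillation pushes its own center away from the optimum. The earlier hard instance cannot show this effect, because it has two samples and every two-sample rule has the symmetry.

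All results below concern constant step sizes and smooth convex components. The upper bounds use the same loss gaps as the GAR theory. The lower bounds hold for raw losses as well.

- We prove an upper bound in which the first-order cost of the reweighting bias is proportional to the asymmetry of the rule (Theorem 1). A pairwise version of exponential weighting has no asymmetry and keeps the $\sigma^2/b$ scaling at every temperature (Corollary 1).
- We construct off-center two-cycles on planar quadratics with condition number one (Proposition 1). They lead to matching full-batch lower bounds for every monotone rank rule (Theorem 2). The construction also covers range-normalized LinUpper and low-temperature exponential weighting (Corollary 2).
- We characterize the bounded rank profiles whose leading error term vanishes as the minibatch grows (Theorem 3). Selecting only the highest-loss sample has rate $\Theta(\sigma D\sqrt{b/T})$, which worsens with $b$ (Proposition 2).

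### 1.1 Related Work

The closest work is Anonymous (2026). We adopt its assumptions and its one-step distance inequality, and its two-cycle is the starting point of our constructions.

Kawaguchi & Lu (2020) view top-$k$ selection as a stochastic subgradient method for an ordered objective. Levy et al. (2020) analyze minibatch methods for robust objectives, and we borrow their use of the Efron–Stein inequality. The rates in these works concern the reweighted objective, whereas ours concern the original smooth average. Das et al. (2024) bound the average loss under greedy selection, up to an additive term that does not vanish with the step size.

The idea that an oscillation moves its own center comes from work on the edge of stability (Damian et al., 2023; Cohen et al., 2025; Regis & Chewi, 2026). Pairing consecutive states is a classical device for symmetric threshold networks (Goles & Olivos, 1980). Terms of order $T^{-2/3}$ are familiar from random reshuffling (Mishchenko et al., 2020). To our knowledge, the balance criterion and the matching bounds are new.

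## 2 Problem Setup

Let $f=\frac1n\sum_{i=1}^n f_i$ have a designated minimizer $x^\star$, and suppose $\|x_0-x^\star\|\le D$. Norms are Euclidean; a fixed preconditioner is handled by a change of variables.

**Assumption 1.** *Every $f_i$ is convex with $L$-Lipschitz gradient.*

**Assumption 2.** *For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.*

For a batch $B=(i_1,\dots,i_b)$, let $G_B(x)$ have columns $\nabla f_{i_j}(x)$, and let $d_B(x)$ have entries $f_{i_j}(x)-f_{i_j}(x^\star)$. A *rule* is a permutation-equivariant, shift-invariant map $\Phi$ from $\mathbb R^b$ to the simplex $\Delta_b$. We study

$$x_{t+1}=x_t-\eta\,G_{B_t}(x_t)\,\Phi(d_{B_t}(x_t)),\qquad \bar x_T=\frac1T\sum_{t=0}^{T-1}x_t,\qquad 0<\eta\le\frac1{4L}.\tag{1}$$

In the *minibatch model*, all indices are independent and uniform. In the *full-batch model*, $n=b$ and $B_t=(1,\dots,n)$. Write $u=\frac1b\mathbf 1$, and call $\phi(s)=\Phi(s)-u$ the *tilt*.

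Fix $L,\sigma,D>0$. Let $\mathcal E_T(\eta)$ be the supremum of $\mathbb E[f(\bar x_T)-f(x^\star)]$ over all instances, in any dimension. Define the tuned error and the *noise level* by

$$\mathcal E_T^\star=\inf_{0<\eta\le1/(4L)}\mathcal E_T(\eta),\qquad \mathcal N=\limsup_{T\to\infty}\frac{T(\mathcal E_T^\star)^2}{\sigma^2D^2}.$$

Uniform SGD and GAR have $\mathcal N=O(1/b)$, which is the usual linear speedup. All our hard instances have $f_i(x^\star)=0$, so gaps and raw losses coincide on them.

**Variational rules.** A rule is *variational* if

$$\phi(s)\in\arg\max_v\{\langle v,s\rangle-h(v)\}\tag{2}$$

for a closed convex $h\ge0$ with $h(0)=0$ and $h=\infty$ outside $\Delta_b-u$. This is the GAR selection problem with a general regularizer and no Gram matrix. The rule is *balanced* if $h$ is even.

Let $\psi(s)$ be the projection of $\phi(s)$ onto the symmetric convex set $\{v:\max(h(v),h(-v))\le h(\phi(s))\}$. The *strength* and *asymmetry* of the rule are

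$$\chi=\sqrt b\,\sup_s\|\phi(s)\|,\qquad \alpha=\sqrt b\,\sup_s\|\phi(s)-\psi(s)\|.$$

We always have $\alpha\le\chi$, and balanced rules have $\alpha=0$.

**Rank rules.** A *rank rule* gives weight $\omega_j$ to the $j$th smallest score, where $\omega\in\Delta_b$ is nondecreasing. Tied samples share their weight equally. Let $K$ be the convex hull of the permutations of $\tilde\omega=\omega-u$. The rule is variational, with $h=0$ on $K$ and $h=\infty$ elsewhere. Hence

$$\chi=\sqrt b\,\|\tilde\omega\|,\qquad\alpha=\sqrt b\,\operatorname{dist}(\tilde\omega,K\cap-K).$$

For rank rules, balance is equivalent to $\alpha=0$, and also to $\omega_j+\omega_{b+1-j}=2/b$ for all $j$.

## 3 Convergence With and Without Balance

Reweighting gains $m(s)=\langle\phi(s),s\rangle$ in the distance recursion, but it also lengthens the step. A single gain may be too small to pay for this. Two consecutive gains do better, because a step that changes the scores substantially cannot both start and end at nearly equal scores. Write $H(s)=h(\phi(s))$.

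**Lemma 1** (Reflection inequality). *For a variational rule and all $s,s'$, we have $0\le H(s)\le m(s)$ and*

$$\Gamma(s,s'):=m(s)+m(s')+H(s)-H(s')-\langle\psi(s),s-s'\rangle\ge0.$$

Let $\Gamma_t=\mathbb E_B\,\Gamma(d_B(x_t),d_B(x_{t+1}))$, where $B$ is an independent batch used only in the analysis. Let $\nu$ be the least constant such that $G_B(x)\Phi(d_B(x))$ always has total variance at most $\nu\sigma^2$ *about its own mean*. In the full-batch model, $\nu=0$.

**Theorem 1** (Asymmetry controls the first-order bias). *Under Assumptions 1 and 2, in either sampling model, iteration (1) with a variational rule satisfies*

$$\mathbb E[f(\bar x_T)-f(x^\star)]\le\frac{D^2}{\eta T}+\Big(2\nu+\chi\alpha+\frac{\chi^2}{T}\Big)\eta\sigma^2+6\chi^2L\eta^2\sigma^2-\frac1T\sum_{t=0}^{T-2}\mathbb E[\Gamma_t].\tag{3}$$

*In particular, $\mathcal N\le4(2\nu+\chi\alpha)$.*

Theorem 1 of Anonymous (2026) pays for the entire squared bias of the update, a cost of order $\chi^2\eta\sigma^2$ in the worst case. Bound (3) replaces $\chi^2$ by $\chi\alpha$ at first order and retains a nonnegative margin. For a balanced rank rule, $\Gamma(s,s')$ equals the full gain $2m(s')$ when the ranking is unchanged, and zero when it is reversed.

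**Lemma 2** (Sampling variance). *In the minibatch model, $\nu\le1+\chi^2$. If changing one score changes each other weight by at most $\ell/b^2$, then $\nu\le(2+3\ell)^2/(2b)$.*

To obtain a balanced rule, apply exponential weighting within each ordered pair of samples and average:

$$\Phi_j(s)=\frac{2}{b^2}\sum_{k=1}^b\frac{e^{s_j/\tau}}{e^{s_j/\tau}+e^{s_k/\tau}}.\tag{4}$$

**Corollary 1** (Pairwise exponential weighting). *Under Assumptions 1 and 2, for every $\tau>0$, iteration (1) with rule (4) satisfies*

$$\mathbb E[f(\bar x_T)-f(x^\star)]\le\frac{D^2}{\eta T}+\frac{64\eta\sigma^2}{b}+\frac{\eta\sigma^2}T+6L\eta^2\sigma^2-\frac1T\sum_{t=0}^{T-2}\mathbb E[\Gamma_t].$$

Up to constants, the first two terms are those of the GAR guarantee. For fixed $b$ and $\eta\propto T^{-1/2}$, the next two are $O(1/T)$. No stability condition relates $\eta\sigma^2$ to $\tau$, so the bound holds even when the iterates oscillate. Appendix A proves the results of this section.

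## 4 Why Unbalanced Reweighting Is Slow

This section uses the full-batch model.

### 4.1 An off-center two-cycle

Let $R$ reverse the coordinates of $\mathbb R^b$.

**Proposition 1** (Off-center cycle). *Let $\Phi$ be any rule. Suppose $a,y\in\mathbb R^b$ have mean zero, $Ra=-a$, $Ry=y$, and*

$$A:=\langle\phi(a+y),a\rangle>0,\qquad Y:=-\langle\phi(a+y),y\rangle>0.$$

*Set $r=\sqrt{\eta A/(2-\eta L)}$ and $q=\sqrt{Y/L}$, and define on $\mathbb R^2$*

$$f_i(x)=\frac L2\|x\|^2+\frac{a_i}{r}x^{(1)}+\frac{y_i}{q}x^{(2)}.\tag{5}$$

*Then $\{(r,q),(-r,q)\}$ is a two-cycle of (1), and $f-f(x^\star)\ge Y/2$ on its convex hull. Assumption 2 holds if $\|a\|^2/(br^2)+\|y\|^2/(bq^2)\le\sigma^2$.*

For example, take three samples and select the largest loss, with $a=(-1,0,1)$ and $y=(-\frac16,\frac13,-\frac16)$. The outer samples take turns being selected. The middle sample has the largest time-averaged loss but is never used. No averaging of the iterates repairs the resulting error.

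### 4.2 The sharp rate of every rank rule

**Theorem 2** (Full-batch rates). *There is an absolute constant $c>0$ with the following property. For any rank rule, any $T\ge1$, and $0<\eta\le1/(4L)$, put*

$$U=\frac{D^2}{\eta T}+\chi\alpha\,\eta\sigma^2+\chi^2L\eta^2\sigma^2,\qquad S=\frac{LD^2}{T}+\frac{(\chi^2L\sigma^2D^4)^{1/3}}{T^{2/3}}+\sigma D\sqrt{\frac{\chi\alpha}{T}}.$$

*If $U\le LD^2$, then $cU\le\mathcal E_T(\eta)\le7U$. If $S\le LD^2$, then*

$$cS\le\mathcal E_T^\star\le5S.$$

*The lower bounds hold already in dimension at most two.*

The conditions exclude only the regime in which the bounds exceed the initial error. Exactly three exponents occur: $1$ for the uniform rule, $2/3$ for other balanced rules, and $1/2$ for unbalanced rules.

**Top-$k$ selection.** By symmetry, the projection of $\tilde\omega$ onto $K\cap-K$ is a multiple of $\tilde\omega$. The largest feasible multiple is $\min\{k,b-k\}/\max\{k,b-k\}$. Therefore

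$$\chi\alpha=\frac{(b-k)\,|b-2k|}{k\max\{k,b-k\}}.$$

Among all $k<b$, keeping exactly half of the samples is the only choice that beats $T^{-1/2}$.

**The weight cap.** Sow et al. (2025) assume $w_j\le2/b$, and Anonymous (2026) removes this cap under interpolation. Balance implies the cap. Without interpolation, the cap is therefore necessary for a rank rule to beat $T^{-1/2}$, although it is not sufficient.

### 4.3 Exponential weighting and LinUpper

By *range-normalized LinUpper* we mean weights proportional to

$$\exp\Big(\frac1\tau\min\Big\{\frac{2(s_j-s_{\min})}{s_{\max}-s_{\min}},1\Big\}\Big),$$

with uniform weights when all scores agree. This is Algorithm 1 of Sow et al. (2025) with batch extremes, unit cap, fixed temperature, and no numerical floor on the range.

**Corollary 2.** *Let $b$ be a multiple of three and $0<\eta\le1/(4L)$.*

*(i) For $\Phi(s)=\operatorname{softmax}(s/\tau)$ with $\eta\sigma^2\ge8\tau$, some instance (5) satisfying Assumptions 1 and 2 has a locally attracting two-cycle on whose convex hull $f-f(x^\star)\ge\eta\sigma^2/40$.*

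*(ii) Range-normalized LinUpper has $\mathcal E_T^\star\ge c_\tau\min\{LD^2,\sigma D/\sqrt T\}$, where $c_\tau>0$ depends only on $\tau$.*

For comparison, the centered cycle of Anonymous (2026) has error $O(L\eta^2\sigma^2)$ at these step sizes, and its midpoint is optimal. Appendix B proves the results of this section.

## 5 Which Rank Rules Benefit From Minibatching

To compare batch sizes, fix a *profile*: a nondecreasing $J:[0,1]\to[0,\infty)$ with integral one. It generates the rank weights $\omega_j=\int_{(j-1)/b}^{j/b}J$. Call $J$ balanced if $J(p)+J(1-p)=2$ almost everywhere. For instance, $2p$ is balanced and $3p^2$ is not.

**Theorem 3** (Minibatch dichotomy). *Consider the minibatch model with a fixed profile $J$.*

*(i) If $J$ is balanced, then $\mathcal N\to0$ as $b\to\infty$. If $J$ is also $\ell$-Lipschitz, then $c/b\le\mathcal N\le4(2+3\ell)^2/b$ for an absolute constant $c>0$.*

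*(ii) If $J$ is unbalanced, there are $c_J>0$ and $b_J$, depending only on $J$, such that for all $b\ge b_J$ and $T\ge1$,*

$$\mathcal E_T^\star\ge c_J\min\{LD^2,\ \sigma D/\sqrt T\}.$$

*For these batch sizes, $c_J^2\le\mathcal N\le12J(1)$.*

Part (ii) needs more than Proposition 1. Over a long run, sampling noise moves the iterates off the cycle and into regions where the ranking changes. We construct an instance on which such visits restore the oscillation, so the bound is uniform in $T$.

Rules that concentrate further as $b$ grows can do worse.

**Proposition 2** (Larger batches can hurt). *In the minibatch model with $b\ge3$, the top-$1$ rule has $\mathcal E_T^\star\ge c\min\{LD^2,\sigma D\sqrt{b/T}\}$ and $\mathcal N=\Theta(b)$, with absolute constants.*

Anonymous (2026) shows that specially chosen weights can inflate one term of an upper bound by a factor $b^2$. Proposition 2 shows that a standard rule inflates the true noise level by the same factor. Appendix C proves both results.

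## 6 Conclusion

For constant-step rank-based reweighting on smooth convex problems, the first-order cost of the reweighting bias is a cost of asymmetry. Balanced Lipschitz profiles keep the linear minibatch speedup without using gradient geometry, and unbalanced profiles lose it. What a nonuniform balanced rule still pays in full batch is the second-order term $\chi^2L\eta^2\sigma^2$.

Like the GAR guarantee, our upper bounds require the values $f_i(x^\star)$. If gaps are measured from a reference point $x^{\rm ref}$ within distance $D$ of $x_0$, the same proof gives (3) with the extra term $2(f(x^{\rm ref})-f(x^\star))$. We have not proved that balance is necessary for every variational rule, or found the exact order of $\mathcal N$ for discontinuous balanced profiles. Step-size schedules and momentum are not covered.

## A Proofs for the Upper Bounds

Suppose $v$ depends on the batch and $\sqrt b\,\|v\|\le C$. In either sampling model, Cauchy–Schwarz and Assumption 2 give

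$$\mathbb E_B\Big\|\sum_jv_j\big(\nabla f_{i_j}(x)-\nabla f(x)\big)\Big\|^2\le C^2\sigma^2.\tag{6}$$

When the entries of $v$ sum to zero, the vector inside the norm is $G_B(x)v$.

### A.1 Proof of Lemma 1

In (2), comparing $\phi(s)$ with $0$ gives $m(s)\ge H(s)$. Comparing it with $\psi(s)$ and using $h(\psi(s))\le H(s)$ gives $m(s)\ge\langle\psi(s),s\rangle$. Comparing $\phi(s')$ with $-\psi(s)$ and using $h(-\psi(s))\le H(s)$ gives

$$m(s')-H(s')\ge-\langle\psi(s),s'\rangle-H(s).$$

Add the last two inequalities. □

### A.2 Proof of Theorem 1

Write $x_{t+1}=x_t-\eta g_t$ and $F_t=f(x_t)-f(x^\star)$. Let $\mathbb E_t$ condition on the history before $B_t$. With $s=d_B(x_t)$ for an independent batch $B$, define

$$M_t=\mathbb E_Bm(s),\quad H_t=\mathbb E_BH(s),\quad\beta_t=\mathbb E_B[G_B(x_t)\phi(s)],\quad\tilde\beta_t=\mathbb E_B[G_B(x_t)\psi(s)].$$

Then $\bar g_t:=\mathbb E_tg_t=\nabla f(x_t)+\beta_t$. By (6), $\|\beta_t\|\le\chi\sigma$ and $\|\beta_t-\tilde\beta_t\|\le\alpha\sigma$.

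Since the components are convex and the weights are nonnegative, $\mathbb E_t\langle g_t,x_t-x^\star\rangle\ge F_t+M_t$. Expanding $\|x_{t+1}-x^\star\|^2$ and summing yields

$$2\sum_{t<T}\mathbb E[F_t+M_t]\le\frac{D^2}\eta+\eta\sum_{t<T}\mathbb E\|g_t\|^2.\tag{7}$$

**Pairing consecutive gains.** By Assumption 1,

$$f_i(x_t)-f_i(x_{t+1})=\eta\langle\nabla f_i(x_t),g_t\rangle-\epsilon_i,\qquad0\le\epsilon_i\le\tfrac12L\eta^2\|g_t\|^2.$$

Both $\psi(s)$ and $-\psi(s)$ lie in $\Delta_b-u$. Thus $|\psi_j(s)|\le1/b$, and the positive entries of $\psi(s)$ sum to at most $1/2$. The definition of $\Gamma_t$ now gives

$$M_t+M_{t+1}\ge\Gamma_t+H_{t+1}-H_t+\eta\langle\tilde\beta_t,g_t\rangle-\tfrac14L\eta^2\|g_t\|^2.$$

Insert this into the identity

$$2\sum_{t<T}M_t=M_0+M_{T-1}+\sum_{t\le T-2}(M_t+M_{t+1}).$$

The boundary terms total $M_0-H_0+M_{T-1}+H_{T-1}$, which is nonnegative by Lemma 1. Redefine $\tilde\beta_{T-1}=0$. Then (7) gives

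$$2\sum_{t<T}\mathbb EF_t+\sum_{t\le T-2}\mathbb E\Gamma_t\le\frac{D^2}\eta+\sum_{t<T}\mathbb EZ_t,\tag{8}$$

where $Z_t=\eta(1+\eta L/4)\,\mathbb E_t\|g_t\|^2-\eta\langle\tilde\beta_t,\bar g_t\rangle$.

**Bounding the remainder.** Put $N=\|\nabla f(x_t)\|$. Let $\alpha_t=\alpha$ for $t\le T-2$ and $\alpha_{T-1}=\chi$. Since $\alpha_t\le\chi$,

$$\langle\bar g_t,\bar g_t-\tilde\beta_t\rangle\le(N+\chi\sigma)(N+\alpha_t\sigma)\le N^2+2N\chi\sigma+\chi\alpha_t\sigma^2.$$

We also have

$$\mathbb E_t\|g_t\|^2\le\|\bar g_t\|^2+\nu\sigma^2,\qquad\|\bar g_t\|^2\le2N^2+2\chi^2\sigma^2,\qquad2\eta N\chi\sigma\le\frac{N^2}{5L}+5L\eta^2\chi^2\sigma^2.$$

With $\eta L\le1/4$, these imply

$$Z_t\le\Big(\frac14+\frac15+\frac1{32}\Big)\frac{N^2}L+(2\nu+\chi\alpha_t)\eta\sigma^2+6\chi^2L\eta^2\sigma^2.$$

The first term is at most $N^2/(2L)\le F_t$. Substituting in (8), dividing by $T$, and applying Jensen's inequality proves (3).

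For any $V>2\nu+\chi\alpha$ and large $T$, the step $\eta=D/(\sigma\sqrt{VT})$ gives error at most $2\sigma D\sqrt{V/T}+O(1/T)$. This proves the bound on $\mathcal N$. □

### A.3 Proof of Lemma 2

The first claim follows from (6), because $b\|\Phi(s)\|^2\le1+\chi^2$.

For the second, start with all scores equal to $s_j$ and change the others one at a time. This shows that $\Phi_j(s)\le(1+\ell)/b$. Let $g$ be the weighted gradient, and let $g^{(j)}$ be its value after resampling index $j$. Write $\delta_k=\nabla f_{i_k}(x)-\nabla f(x)$, with $\delta_j'$ for the resampled index. Then

$$\|g-g^{(j)}\|\le\frac{1+\ell}b(\|\delta_j\|+\|\delta_j'\|)+\frac\ell{b^2}\sum_{k\ne j}\|\delta_k\|.$$

Minkowski's inequality gives $\mathbb E\|g-g^{(j)}\|^2\le(2+3\ell)^2\sigma^2/b^2$. The inequality of Efron & Stein (1981), applied coordinatewise, states that $\mathbb E\|g-\mathbb Eg\|^2\le\frac12\sum_j\mathbb E\|g-g^{(j)}\|^2$. The claim follows. □

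### A.4 Proof of Corollary 1

The tilt of (4) is the gradient of the even convex function

$$\rho(s)=\frac\tau{b^2}\sum_{j,k}\log\cosh\frac{s_j-s_k}{2\tau}.$$

Hence (2) holds with the even conjugate $h=\rho^*$, and $\alpha=0$. Also $|\phi_j|\le1/b$, so $\chi\le1$. Lemma 2 applies with $\ell=2$ and gives $\nu\le32/b$. Substitute these values in (3). □

## B Proofs for the Full-Batch Results

We first record a standard bound that holds for every rule and both sampling models. Take all $f_i(x)=\mu x^2/2$, with $x_0=D$ and $\mu=\min\{L,1/(2\eta T)\}$. Then $x_t\ge D/2$ for $t<T$, so

$$\mathcal E_T(\eta)\ge\frac1{16}\min\Big\{LD^2,\frac{D^2}{\eta T}\Big\}.\tag{9}$$

Consequently, for any $V>0$,

$$\mathcal E_T(\eta)\ge c\min\{LD^2,V\eta\sigma^2\}\ \text{ for all }\eta\quad\Longrightarrow\quad\mathcal E^\star_T\ge\min\{c,\tfrac1{16}\}\min\{LD^2,\sigma D\sqrt{V/T}\}.\tag{10}$$

### B.1 Proof of Proposition 1

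The average is $f(x)=\frac L2\|x\|^2$, so $x^\star=0$. The gradient deviations are the constant vectors $(a_i/r,y_i/q)$, which gives the condition for Assumption 2.

At $(r,q)$, the scores are a shift of $a+y$. The weighted gradient is

$$(Lr+A/r,\ Lq-Y/q)=(2r/\eta,\ 0),$$

so the next iterate is $(-r,q)$. There the scores are a shift of $R(a+y)$. By equivariance, the weighted gradient is $(-2r/\eta,0)$. On the segment between the two points, $f\ge Lq^2/2=Y/2$. □

### B.2 Choosing the hard directions

**Lemma 3.** *For every nonuniform rank rule, there are mean-zero $a,y$ with $Ra=-a$, $Ry=y$, $\|a\|^2\le4b$ and $\|y\|^2\le b$, such that*

$$\chi/2\le\langle\phi(a),a\rangle=\langle\phi(a+y),a\rangle\le2\chi,\qquad-\langle\phi(a+y),y\rangle\ge\alpha/4.$$

*Proof.* Write $\dot v_k=v_{k+1}-v_k$ and $\Lambda_k=\sum_{j>k}\tilde\omega_j$. The sequence $\Lambda$ is concave with $\Lambda_0=\Lambda_b=0$, hence nonnegative. Summation by parts gives

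$$\langle\tilde\omega,v\rangle=\sum_{k=1}^{b-1}\Lambda_k\dot v_k.$$

By Rado's theorem (Rado, 1952), a nondecreasing mean-zero vector lies in $K$ exactly when its tail sums are at most $\Lambda_k$ for all $k$. For $-K$, the corresponding bounds are $\Lambda_{b-k}$. The sequence $\min\{\Lambda_k,\Lambda_{b-k}\}$ is concave, so it consists of the tail sums of a nondecreasing vector $v^0\in K\cap-K$.

By separation, there is $e$ with $\|e\|\le1$ and

$$\langle e,\tilde\omega\rangle-\max_{v\in K\cap-K}\langle e,v\rangle\ge\alpha/\sqrt b.$$

Sorting $e$ does not decrease the first term or change the second. We may therefore take $e$ nondecreasing. Testing with $v^0$ gives

$$\sum_k(\Lambda_k-\Lambda_{b-k})_+\,\dot e_k\ge\alpha/\sqrt b.\tag{11}$$

Set $z=e+\tilde\omega/\|\tilde\omega\|$ and $a=\frac{\sqrt b}2(z-Rz)$. Then $Ra=-a$, $\|a\|\le2\sqrt b$, and $\dot a_k=\frac{\sqrt b}2(\dot z_k+\dot z_{b-k})\ge0$. Keeping only the contribution of $\tilde\omega$ to $\dot z_k$ gives $\langle\tilde\omega,a\rangle\ge\chi/2$. Cauchy–Schwarz gives $\langle\tilde\omega,a\rangle\le2\chi$.

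Let $y$ be the mean-zero vector with

$$\dot y_k=-\tfrac12\operatorname{sign}(\Lambda_k-\Lambda_{b-k})\,\dot a_k,\qquad\operatorname{sign}(0)=0.$$

Since $\dot y_{b-k}=-\dot y_k$, we have $Ry=y$. Since $|y_i-y_j|\le\frac12|a_i-a_j|$ for all $i,j$, we have $\|y\|\le\|a\|/2$. Pairing $k$ with $b-k$ and using (11),

$$-\langle\tilde\omega,y\rangle=\frac14\sum_k|\Lambda_k-\Lambda_{b-k}|\,\dot a_k=\frac{\sqrt b}4\sum_k|\Lambda_k-\Lambda_{b-k}|\,\dot z_k\ge\frac\alpha4.$$

Finally, $a$ and $a+y$ are nondecreasing with the same ties, and $y$ is constant on each tied block. Sharing weight within these blocks changes none of the inner products. □

### B.3 Proof of Theorem 2

**Upper bounds.** If $U\le LD^2$, then $\eta LT\ge1$, and (3) is at most $7U$. If $S\le LD^2$, take $\eta=D^2/(4TS)$. Then $\eta\le1/(4L)$ and $\eta LT\ge1/4$. The positive terms of (3) are at most $4S$, $S/4$, $S/4$ and $3S/8$, which total less than $5S$.

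For the lower bounds, (9) settles the uniform rule. Otherwise take $a,y$ from Lemma 3, and let $A_0=\langle\phi(a+y),a\rangle$ and $Y_0=-\langle\phi(a+y),y\rangle$.

**The second-order term.** On $\mathbb R$, let $f(x)=Lx^2/2$ for $x\ge0$ and $f(x)=Lx^2/4$ for $x<0$. Set

$$f_i(x)=f(x)+\kappa a_ix,\qquad r=\min\{D/2,\ \eta\chi\sigma/12\},\qquad\kappa=\frac{(3-\eta L)r}{\eta A_0}.$$

Since $\kappa\le\sigma/2$, Assumption 2 holds. The weighted gradient is $3r/\eta$ at $r$ and $-3r/\eta$ at $-2r$. Starting from $-2r$, the iterates alternate between these points, so $\bar x_T\le-r/2$. Hence

$$\mathcal E_T(\eta)\ge\frac{Lr^2}{16}=\min\Big\{\frac{LD^2}{64},\frac{\chi^2L\eta^2\sigma^2}{2304}\Big\}.\tag{12}$$

**The first-order term.** If $\alpha<\eta L\chi$, the second-order term dominates the first-order term. Otherwise apply Proposition 1 to $\theta a$ and $\theta y$, where

$$\theta=\min\{\eta\chi\sigma^2/20,\ LD^2/(9Y_0)\},$$

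and start on the cycle. The gradient variation is at most

$$\frac{16\theta}{\eta\chi}+\frac{4L\theta}\alpha\le\frac{20\theta}{\eta\chi}\le\sigma^2.$$

Since $\eta A_0\le2\eta\chi\le8Y_0/L$, the squared initial distance is at most $9\theta Y_0/L\le D^2$. Therefore

$$\mathcal E_T(\eta)\ge\frac{\theta Y_0}2\ge\min\Big\{\frac{LD^2}{18},\frac{\chi\alpha\eta\sigma^2}{160}\Big\}.\tag{13}$$

Together, (9), (12) and (13) give $\mathcal E_T(\eta)\ge c\min\{LD^2,U\}$ for every admissible $\eta$. Each term of $S$ is at most $U$, by $\eta\le1/(4L)$ and the weighted AM–GM inequality. Thus $U\ge S/3$, and the tuned lower bound follows after decreasing $c$. □

### B.4 Proof of Corollary 2

Split the samples into three equal consecutive groups, with total weights $W_-,W_0,W_+$. Vectors are listed by group. Take $a=\theta(-1,0,1)$.

**(i)** Let $y=\theta(-\frac16,\frac13,-\frac16)$, $\theta=\eta\sigma^2/2$, and $\xi=\theta/\tau\ge4$. The scores are a shift of $\theta(-1,\frac12,1)$. Hence $W_0\le(1+e^{\xi/2})^{-1}\le0.12$ and $W_-\le e^{-2\xi}$, which give

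$$A=\theta(W_+-W_-)\ge0.87\,\theta,\qquad Y=\theta(\tfrac16-\tfrac12W_0)\ge0.1\,\theta.$$

It follows that $\theta^2/r^2\le2.3\,\theta/\eta$ and $\theta^2/q^2\le2.5\,\theta/\eta$. The gradient variation is

$$\frac{2\theta^2}{3r^2}+\frac{\theta^2}{18q^2}\le\frac{2\theta}\eta=\sigma^2.$$

Proposition 1 gives error at least $\theta/20=\eta\sigma^2/40$.

At either cycle point, the Jacobian is $(1-\eta L)I-(\eta/\tau)C$, where $C$ is the weighted covariance of the component gradients. Bound its trace by the second moment about the gradient of the top group:

$$\frac\eta\tau\operatorname{tr}C\le\frac\eta\tau\Big[W_0\Big(\frac{\theta^2}{r^2}+\frac{\theta^2}{4q^2}\Big)+W_-\frac{4\theta^2}{r^2}\Big]\le3\xi e^{-\xi/2}+10\xi e^{-2\xi}<1.7<2-\eta L.$$

Both Jacobians are symmetric with norm below one, so the cycle is locally attracting.

**(ii)** Let $y=\theta\epsilon(\frac13,-\frac23,\frac13)$ with $0<\epsilon<1$. The group weights are proportional to $(1,e^{(1-\epsilon)/\tau},e^{1/\tau})$. Fix $\epsilon$, depending only on $\tau$, so small that $W_0>1/3$.

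Then $A=\theta(W_+-W_-)$ and $Y=\theta\epsilon(W_0-\frac13)$ are fixed positive multiples of $\theta$. The gradient variation is $O_\tau(\theta/\eta)$, and $r^2+q^2=O_\tau(\theta/L)$. Choose $\theta$ to be a sufficiently small multiple of $\min\{LD^2,\eta\sigma^2\}$, start on the cycle, and apply (10). □

## C Proofs for the Minibatch Results

### C.1 Proof of Theorem 3(i)

A balanced profile generates balanced rules, so $\mathcal N\le8\nu$.

If $J$ is $\ell$-Lipschitz, then $\omega_{j+1}-\omega_j\le\ell/b^2$. Under a fixed tie-breaking order, changing one score moves every other rank by at most one. Averaging over tie-breaking orders shows that Lemma 2 applies, which gives the upper bound.

For general $J$, let $J'$ be a Lipschitz profile, with rule $\Phi'$ and variance constant $\nu'$. Jensen's inequality gives $\sqrt b\,\|\Phi(s)-\Phi'(s)\|\le\|J-J'\|_{L^2}$. By (6),

$$\sqrt\nu\le\sqrt{\nu'}+\|J-J'\|_{L^2}.$$

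Mollifying and renormalizing $J$ makes the last term arbitrarily small. Hence $\nu\to0$.

The lower bound is a standard orthogonality argument. Let $T\ge2$. If $\eta LT<1$, use (9). Otherwise take $\mu=1/(\eta T)$, $x_0=0$, and the components $\frac\mu2\|x\|^2\pm\sigma x^{(i)}$, one pair for each coordinate.

In sufficiently high dimension, the $bT$ draws use distinct coordinates with probability at least $1/2$. On this event, a sample of weight $w$ at time $t\le T/2-1$ produces a coordinate of $\bar x_T$ of magnitude

$$\eta\sigma w\big(1-(1-1/T)^{T-1-t}\big)\ge\eta\sigma w/3.$$

There are at least $T/3$ such times, and the squared weights at each sum to at least $1/b$. Thus $\mathcal E_T(\eta)\ge\eta\sigma^2/(108b)$. Apply (10). □

### C.2 Proof of Theorem 3(ii)

Write $\bar J=J(1)$. The upper bound follows from Theorem 1, Lemma 2, and $1+\chi^2=b\|\omega\|^2\le\bar J$.

**The instance.** Put $E(p)=J(p)+J(1-p)-2$. Since $J$ is unbalanced, there are rationals $0<p_0<p_1<1/2$ with $\int_{p_0}^{p_1}E\ne0$. Since $J$ is monotone and not almost everywhere constant,

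$$A_{\min}:=2\int_0^{p_0}\big(J(1-p)-J(p)\big)\,dp>0.$$

Divide $[p_0,p_1]$ into equal pieces of length $\epsilon\le A_{\min}/(40\bar J)$. On some piece $[p_*,p_*+\epsilon]$, the integral of $E$ equals $\varsigma\gamma$ with $\gamma>0$ and $\varsigma\in\{-1,1\}$.

Use five types of samples, $k=-2,\dots,2$, with rational frequencies

$$(p_*,\ \epsilon,\ 1-2p_*-2\epsilon,\ \epsilon,\ p_*).$$

Let $c_k=\varsigma(\mathbf 1\{|k|=1\}-2\epsilon)$. Both $k$ and $c_k$ have mean zero. Moreover, $|c_k|\le1$ and $|c_k-c_{k'}|\le1$.

Any ordering of the types divides $[0,1]$ into consecutive intervals with these lengths. Let $W_k$ be the integral of $J$ over the interval of type $k$. In the increasing order,

$$\sum_kc_kW_k=\gamma,\qquad A_*:=\sum_kkW_k\in[A_{\min},2].$$

Define

$$\varrho=1-\eta L,\quad r=\frac{A_*}{1+\varrho},\quad\zeta=\frac r3,\quad\kappa^2=\frac15\min\Big\{\sigma^2,\frac{LD^2}\eta\Big\},\quad\lambda^2=\zeta\eta L\kappa^2,$$

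and give type $k$ the loss

$$f_k(x)=\frac L2\|x\|^2+\kappa kx^{(1)}+\lambda c_kx^{(2)}.$$

Here $A_*/2\le r\le8/7$, so $\zeta<1$. The gradient variation is at most $4\kappa^2+\lambda^2\le\sigma^2$.

Use the coordinates $z=x^{(1)}/(\eta\kappa)$ and $y=-Lx^{(2)}/\lambda$. The types are ranked by $kz-\zeta c_ky$. If $\hat W_{t,k}$ is the total weight given to type $k$ at time $t$, then

$$z_{t+1}=\varrho z_t-\sum_kk\hat W_{t,k},\qquad y_{t+1}=\varrho y_t+(1-\varrho)\sum_kc_k\hat W_{t,k}.\tag{14}$$

Take $b$ so large that $\xi:=6\bar J/\sqrt b\le\gamma/6$. Start from $y_0=\gamma$ and $z_0\in(r,r+\xi)$. Then $|y_t|\le1$ for all $t$, and $\|x_0\|^2\le4\eta^2\kappa^2+\eta\kappa^2/L\le D^2$.

We choose $z_0$ so that distinct types never tie. This is possible because the sums in (14) take finitely many values. Hence $(z_t-\varrho^tz_0,\,y_t)$ lies in a finite set independent of $z_0$, and only countably many $z_0$ can ever produce a tie. In particular, $z_t\ne0$.

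**Sampling error.** Let $W_{t,k}$ be the value of $W_k$ for the ordering at time $t$. Put $A_t=\sum_kkW_{t,k}$ and $C_t=\sum_kc_kW_{t,k}$.

The weight $\hat W_{t,k}$ is the same integral as $W_{t,k}$, with empirical cumulative frequencies as endpoints. Each endpoint has conditional mean absolute error at most $1/(2\sqrt b)$. Thus $\mathbb E_t|\hat W_{t,k}-W_{t,k}|\le\bar J/\sqrt b$. The two sums in (14) therefore differ from $A_t$ and $C_t$ by at most $\xi$ in conditional mean absolute value.

**The effect of a changed ranking.** Define the deficit $\delta_t=A_*-\operatorname{sign}(z_t)A_t$. We claim that

$$\delta_t=0\ \text{ if }|z_t|>\zeta,\qquad0\le\delta_t\le A_*/4,\qquad\gamma-C_t\le\delta_t.\tag{15}$$

By the symmetry $k\mapsto-k$, assume $z_t>0$. If $z_t>\zeta$, the ordering is increasing, which proves the first claim.

By rearrangement, the increasing order maximizes $\sum_kv_kW_k$ for every nondecreasing sequence $v_k$. Taking $v_k=k$ gives $\delta_t\ge0$. Taking $v_k=k-c_k$ gives $\gamma-C_t\le\delta_t$.

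Finally, the types $-2,0,2$ share the same $c_k$, so they stay in increasing order. The intervals of types $\pm2$ therefore move by at most $2\epsilon$, which changes each of their weights by at most $2\epsilon\bar J$. The weights of types $\pm1$ lie in $[0,\epsilon\bar J]$. Hence $\delta_t\le10\epsilon\bar J\le A_*/4$, and (15) is proved.

**The deficit is small on average.** Let $P_t=\big||z_t|-r\big|$, and again assume $z_t>0$. We have

$$\varrho z_t-A_t=-r+\varrho(z_t-r)+\delta_t,$$

so $\mathbb E_tP_{t+1}\le|\varrho(z_t-r)+\delta_t|+\xi$. If $z_t>\zeta$, then $\delta_t=0$. Otherwise $\varrho(r-z_t)\ge r/2\ge A_*/4\ge\delta_t$. In both cases,

$$\mathbb E_tP_{t+1}\le P_t-\delta_t+\xi.$$

Since $P_0\le\xi$, summing gives $\sum_{t<T}\mathbb E\delta_t\le2T\xi$.

**The displacement persists.** By (14), (15) and $y_0=\gamma$,

$$\gamma-\mathbb Ey_t\le\sum_{j<t}(1-\varrho)\varrho^{t-1-j}(\mathbb E\delta_j+\xi).$$

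Averaging over $t<T$ gives $\mathbb E\bar y_T\ge\gamma-3\xi\ge\gamma/2$. By Jensen's inequality,

$$\mathbb E[f(\bar x_T)-f(x^\star)]\ge\frac{\lambda^2\gamma^2}{8L}\ge\frac{A_{\min}\gamma^2}{240}\min\{LD^2,\eta\sigma^2\}.$$

The constants $A_{\min}$ and $\gamma$ depend only on $J$. Apply (10). □

### C.3 Proof of Proposition 2

Take $n=4b$ samples: one of type $1$, one of type $-1$, and the rest of type $0$. Set

$$c_k=k^2-\frac1{2b},\qquad\kappa^2=\min\{b\sigma^2,LD^2/\eta\},\qquad\lambda^2=\eta L\kappa^2/4,$$

$$f_k(x)=\frac L2\big(x^{(2)}\big)^2+\kappa kx^{(1)}+\lambda c_kx^{(2)},\qquad x^\star=0.$$

The gradient variation is at most $(\kappa^2+\lambda^2)/(2b)\le\sigma^2$. In the coordinates of Appendix C.2, start from $z_0=1/2$ and $y_0=1/20$. This point lies within distance $D$ of $x^\star$.

If type $k$ is selected, then $z_{t+1}=z_t-k$ and $y_{t+1}=(1-\eta L)y_t+\eta Lc_k$. Hence $z_t\in\mathbb Z+\frac12$ and $|y_t|\le1$ for all $t$. The types are ranked by $kz_t-c_ky_t/4$, so type $\operatorname{sign}(z_t)$ is selected whenever it is drawn. The selected type therefore satisfies

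$$\mathbb E_tc_k\ge1-e^{-1/4}-\frac1{2b}\ge\frac1{20}.$$

It follows that $\mathbb Ey_t\ge1/20$ for all $t$. Jensen's inequality gives $\mathcal E_T(\eta)\ge\eta\kappa^2/3200$, and (10) with $V=b$ proves the lower bound.

For this rule, $\chi^2=b-1$. Theorem 1 and Lemma 2 then give $\mathcal N\le12b$. □
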